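# On the Limits of Polynomial-Time Learnability of Strictly Deterministic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transitions of a *strictly deterministic automaton* (SDA) are labeled by strings with pairwise different first symbols. Yokomori (1995) showed that SDAs over $m$ symbols can be learned from positive examples of length at most $\ell$ with $O(m\ell)$ implicit prediction errors, using only conjectures that accept subsets of the target. We study what happens when labels need only differ within their first $k$ symbols. Fix $m,k\ge2$ and let $g=(m^{\lfloor k/2\rfloor}-1)(m^{\lceil k/2\rceil}-1)$. We prove that (*i*) every learner obeying the subset requirement makes $\Omega(\ell^{g-1})$ errors, (*ii*) every conservative learner with conjectures in the class makes $\Omega(\ell^{\lfloor g/2\rfloor})$ errors, and (*iii*) for $k\ge3$, PAC learning with one-sided error needs $\Omega(\ell^{(g-4)/2})$ positive examples. Exhaustive search achieves $O(\ell^{m^k})$ in each case. Under the subset requirement, the optimal exponent of $\ell$ therefore jumps from $1$ for $k=1$ to $(1-o(1))m^k$ for $k\ge2$, as $m^k$ grows. Over a growing alphabet, $k=2$ forces exponentially many errors on every learner. For SDAs themselves, the bound $O(m\ell)$ is optimal under the subset requirement, whereas $\Theta(m\ln\ell/(\varepsilon\ln\ln\ell))$ random positive examples are necessary and sufficient for one-sided error $\varepsilon$ with constant confidence.

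**Keywords:** learning from positive data, lower bounds, implicit prediction errors, strictly deterministic automata

## 1. Introduction

Since Gold (1967) proved that the regular languages cannot be learned in the limit from positive data, much work has gone into finding subclasses that can (Angluin, 1980). Pitt (1989) proposed measuring the efficiency of a learner by its update time together with its number of implicit prediction errors. Yokomori (1995) adapted this measure to positive data and applied it to SDAs. His algorithm LA learns an SDA over $m$ symbols with $O(m\ell)$ errors, where $\ell$ is the length of the longest example. Its conjectures never accept a string outside the target, and its bounds remain polynomial when the alphabet grows. He deduced that SDAs are PAC-learnable from positive examples.

The restriction behind these results is severe. In an automaton whose labels are English words, "she" and "sang" cannot both be labels, although their first two letters tell them apart. It is natural to allow labels that differ somewhere among their first $k$ symbols. We call the resulting automata *$k$-SDAs*. A $k$-SDA has at most $m^k$ labels, so one might expect it to behave like an SDA over $m^k$ symbols, with an error bound that is still linear in $\ell$.

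We first show that this expectation is false. Under the subset requirement, the optimal exponent of $\ell$ is close to $m^k$, the exponent obtained by trying every possible set of labels (Theorem 6). With 26 letters and $k=2$, it lies between 624 and 676. The reason is that a string can now be cut into labels in two different alignments. The alignment serves as one bit of memory, which is enough to compare many label lengths lexicographically. Variants of the construction give lower bounds for conservative learners, for random examples and, over a growing alphabet, for all learners. None of these bounds depends on running time or on an unproved assumption.

We then return to SDAs. The error bound of LA is easily seen to be optimal under the subset requirement. The sample size that this bound gives for PAC learning, however, can be reduced exponentially in $\ell$. We show that the Vapnik–Chervonenkis (VC) dimension of SDAs on strings of length at most $\ell$ is $\Theta(m\ln\ell/\ln\ln\ell)$, and that the leading constant is $1$ for fixed $m$ (Theorem 15).

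## 2. Definitions

### 2.1. Basic Definitions and Notations

The alphabet $\Sigma$ has $m\ge2$ symbols, among them $0$ and $1$. We write $\lambda$ for the empty string, $len(w)$ for the length of $w$, and $\mathrm{lcp}(u,v)$ for the longest common prefix of $u$ and $v$. Let $[N]=\{1,\dots,N\}$, and let $\prec$ be the lexicographic order on vectors. Throughout, $r=m^k$.

### 2.2. $k$-Strictly Deterministic Automata and Their Languages

**Definition 1** A finite set $T\subseteq\Sigma^+$ has the *$k$-prefix property* if no element is a prefix of another and $len(\mathrm{lcp}(u,v))<k$ for all distinct $u,v\in T$. A *$k$-SDA* is a finite automaton $M$ with one initial state, whose set $T$ of transition labels has the $k$-prefix property, and in which each label occurs on exactly one transition. Its language is $L(M)$, and its size is $\sum_{t\in T}(len(t)+1)$.

The 1-prefix property is called the *strict prefix property*, and the 1-SDAs are the SDAs. We assume that all states are reachable, so a $k$-SDA has at most $r$ transitions and $r+1$ states. The language $T^*$ is accepted by a $k$-SDA with one state.

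A string has at most one factorization over $T$, which can be found from left to right. In particular:

(P) If $x,xy\in T^*$, then $y\in T^*$, and the factorization of $xy$ extends that of $x$.

### 2.3. Learning from Positive Data

A *positive presentation* of $L$ is an infinite sequence $w_1,w_2,\dots$ whose set of terms is $L$. A learner outputs a conjecture $M_i$ after reading $i\ge0$ terms. It *learns* a class if, on every positive presentation of a language in the class, its conjectures converge to a correct one. It makes an *(implicit prediction) error* whenever $w_{i+1}\notin L(M_i)$. Conjectures may be arbitrary descriptions of languages, and the learner is not told the size of the target.

**Definition 2** A learner for $k$-SDAs is *strict* if each conjecture accepts a subset of the target (the subset requirement). It is *conservative* if it keeps any conjecture that accepts all examples seen so far. It is *proper* if its conjectures are $k$-SDAs.

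We count errors on finite sequences of strings of length at most $\ell$. Any such sequence begins a presentation of $\Sigma^*$, which has an SDA of size $2m$. Our lower bounds in $\ell$ therefore hold for this one small target.

**Definition 3** A *one-sided PAC learner* receives independent examples from an unknown distribution $D$ on the strings of length at most $\ell$ in the target $L$. It must always output a subset $H$ of $L$, and with probability at least $1/2$ it must achieve $D(L-H)\le\varepsilon$.

**Definition 4** A sequence $w_1,w_2,\dots$ is *elastic* if, for each $j$, some $k$-SDA accepts $w_1,\dots,w_{j-1}$ and rejects $w_j$. A set $S$ is *independent* if, for each $w\in S$, some $k$-SDA accepts $S-\{w\}$ and rejects $w$. Among strings of length at most $\ell$, let $E_k(\ell)$ be the greatest length of an elastic sequence, and let $I_k(\ell)$ be the greatest size of an independent set.

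Clearly $I_k(\ell)\le E_k(\ell)$. Elasticity is due to Wright (1989) and Motoki, Shinohara and Wright (1991).

### 2.4. Characterization Results on $k$-SDAs

A $k$-SDA is *reduced for* $S$ if it accepts every string of $S$ and uses each of its transitions in doing so. Any $k$-SDA accepting $S$ can be reduced by deleting transitions, which only shrinks its language.

**LEMMA 1** *For any sequence $w_1,w_2,\dots$, only finitely many $k$-SDAs, up to renaming states, are reduced for an initial segment of it. If all its strings have length at most $\ell$, their number is at most $2^{r+1}(r+1)^{2r}(\ell+1)^r$. Consequently, no elastic sequence is infinite, and $E_k(\ell)=O(\ell^r)$ for fixed $m$ and $k$.*

**Proof:** List the lengths of the labels in order of first use. This list determines the labels. Indeed, factor $w_1,w_2,\dots$ from left to right with the labels found so far. The next label starts at the first position where this fails, and its length determines it.

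The list has at most $r$ entries. Given the earlier entries, each entry has finitely many possible values, and at most $\ell$ in the bounded case. For each set of labels, there are at most $(r+1)^{2r}$ choices of endpoints and $2^{r+1}$ choices of final states.

For an elastic sequence, reduce the $j$-th automaton of Definition 4 for $\{w_1,\dots,w_{j-1}\}$. The resulting automata are distinct, because $w_j$ is the first term that the $j$-th one rejects. ■

Let $cl(S)$ be the intersection of all $k$-SDA languages containing $S$. For finite $S$, it can be computed from the automata listed in the preceding proof. The next two lemmas are the standard analysis of the closure algorithm (Natarajan, 1987; Helmbold, Sloan, & Warmuth, 1990; Kivinen, 1995).

**LEMMA 2** *The least worst-case number of errors of a strict learner for $k$-SDAs is $E_k(\ell)$. There is also a proper conservative learner that makes at most $E_k(\ell)$ errors.*

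**Proof:** After seeing $S$, a strict learner must conjecture a subset of $cl(S)$. Hence it errs on every term of an elastic sequence.

For the upper bounds, start with the empty language and change the conjecture only after an error. The strict learner then outputs $cl(S)$. The proper learner outputs a reduced $k$-SDA for $S$ whose language is minimal under inclusion. In both cases the examples causing errors form an elastic sequence, which is finite. The last conjecture thus contains the target. It equals the target by strictness in the first case and by minimality in the second. ■

**LEMMA 3** *Let $0<\varepsilon<1/4$ and $d=I_k(\ell)\ge2$. A one-sided PAC learner needs at least $3(d-1)/(32\varepsilon)$ examples, and the learner that outputs $cl(S)$ needs at most $\lceil2d/\varepsilon\rceil$.*

**Proof:** Among $t+1$ draws, those outside the closure of the other $t$ are distinct and form an independent set. By symmetry, the expected error after $t$ draws is at most $d/(t+1)$. Markov's inequality gives the upper bound.

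For the lower bound, take the target $\Sigma^*$ and an independent set of size $d$. Give one member probability $1-4\varepsilon$, and share $4\varepsilon$ equally among the others. A one-sided learner must reject every member it has not seen. To succeed, it must therefore see at least $3(d-1)/4$ of these others. The expected number of draws among them is $4\varepsilon t$, so Markov's inequality gives $1/2\le16\varepsilon t/(3(d-1))$. ■

We also need an analogue of Lemma 5 of Yokomori (1995).

**LEMMA 4** *Let $U\subseteq\Sigma^+$ be nonempty. If a $k$-SDA accepts $e$, $eu$ and $euu$ for every $u\in U$, then it accepts every string of $eU^*$.*

**Proof:** Let $p$ be the final state reached by $e$. By (P), each $u\in U$ spells a path from $p$ to a state $p'$, and also a path leaving $p'$. Both paths begin with the same label, so $p'=p$. ■

## 3. Learning $k$-Strictly Deterministic Automata

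### 3.1. The Basic Construction

In this section $k\ge2$. Put $h=\lfloor k/2\rfloor$ and $h'=k-h$, and define

$$z=0^{h'}1^h,\qquad K=\{u\in\Sigma^k\mid u\text{ begins with }1^h\text{ or ends with }0^{h'}\},\qquad \Gamma=\Sigma^k-K.$$

Then $z\in\Gamma$, and

$$g=|\Gamma|=(m^h-1)(m^{h'}-1).$$

Since $h\ge k/3$, we have $g/r\to1$ as $r\to\infty$.

Our examples will be built from blocks of length $k$. Call a string *spaced* if it belongs to $(\{z\}\cup\Sigma^kz)^*$. The labels in $K$ can pass over any spaced string if they start $h$ symbols before it.

**LEMMA 5** *If $Y$ is spaced and $\gamma\in\Sigma^k$, then $1^hY0^{h'}$ and $1^hY\gamma0^{h'}$ are in $K^*$.*

**Proof:** We have $1^h0^{h'}\in K$, and $1^h\beta0^{h'}\in KK$ for every $\beta\in\Sigma^k$. Since $1^hz=(1^h0^{h'})1^h$ and $1^h\beta z=(1^h\beta0^{h'})1^h$, induction gives $1^hY\in K^*1^h$. Now append $0^{h'}$ or $\gamma0^{h'}$. ■

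In every $k$-SDA constructed below, the labels have length at least $k$ and their prefixes of length $k$ are distinct. This ensures the $k$-prefix property.

### 3.2. Bounds on the Number of Implicit Prediction Errors

**THEOREM 6** *If $s=g-1\ge1$, then $E_k(\ell)\ge\lfloor\ell/(4ks)\rfloor^s$. Hence, for fixed $m$ and $k$, the optimal number of errors of a strict learner is $\Omega(\ell^{g-1})$ and $O(\ell^r)$.*

**Proof:** Let $N=\lfloor\ell/(4ks)\rfloor$, which we may assume positive, and write $\Gamma-\{z\}=\{\beta_1,\dots,\beta_s\}$. For $x,y\in[N]^s$, define

$$T_x=K\cup\{z0^{h'}\}\cup\{\beta_iz^{2x_i}\mid1\le i\le s\},$$

$$w(y)=\beta_1z^{2y_1}\beta_2z^{2y_2}\cdots\beta_sz^{2y_s}0^{h'}.$$

Then $len(w(y))\le ks(2N+1)+k\le\ell$.

The string $w(x)$ is a product of labels of $T_x$ followed by $0^{h'}$, which is shorter than every label. By (P), $w(x)\notin T_x^*$.

Suppose that $x\prec y$, with the first difference in coordinate $i$. Then $w(y)$ begins with the labels $\beta_1z^{2x_1},\dots,\beta_iz^{2x_i}$. Since $y_i>x_i$, the remainder has the form

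$$zzY0^{h'}=(z0^{h'})(1^hY0^{h'})$$

with $Y$ spaced. By Lemma 5, $w(y)\in T_x^*$.

Thus the $N^s$ strings $w(y)$, listed in decreasing lexicographic order of $y$, form an elastic sequence. Lemmas 1 and 2 give the second assertion. ■

*Example* **1** Let $\Sigma=\{0,1,2\}$ and $k=2$. Then $z=01$, $K=\{00,10,11,12,20\}$ and $(\beta_1,\beta_2,\beta_3)=(02,21,22)$. Over $T_{(1,1,1)}$, the string $w(2,1,1)$ factors as

$$020101\cdot010\cdot12\cdot10\cdot10\cdot12\cdot20\cdot10\cdot10.$$

The label $010$ changes the alignment, so the long labels beginning with $21$ and $22$ are never entered. A strict learner already makes $\Omega(\ell^3)$ errors over this alphabet. □

To replace strictness by conservativeness, we make the languages form a chain. This costs two elements of $\Gamma$ per coordinate.

**THEOREM 7** *If $s=\lfloor g/2\rfloor\ge1$, then every proper conservative learner for $k$-SDAs makes at least $\lfloor\ell/(8ks)\rfloor^s-1$ errors on some sequence of strings of length at most $\ell$.*

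**Proof:** We may assume $N=\lfloor\ell/(8ks)\rfloor\ge1$. Choose distinct $\alpha_1,\beta_1,\dots,\alpha_s,\beta_s\in\Gamma$. For $x\in[N]^s$, put $t_i(x)=\beta_iz(\alpha_iz)^{x_i}$. Consider the $k$-SDA with initial state $p_0$, sole final state $p_*$, and transitions

$$(p_{i-1},t_i(x),p_i),\qquad(p_i,\alpha_i0^{h'},p_*),\qquad(p_*,u,p_*)\qquad(1\le i\le s,\ u\in K).$$

Its language is $L_x=\bigcup_ie_i(x)K^*$, where $e_i(x)=t_1(x)\cdots t_i(x)\alpha_i0^{h'}$. Let

$$C_x=\{e_i(x)u^j\mid1\le i\le s,\ u\in K,\ 0\le j\le2\}.$$

These strings have length at most $2ks(N+1)+4k\le\ell$. By Lemma 4, any $k$-SDA accepting $C_x$ accepts all of $L_x$.

**[Claim]** If $x\prec y$, then $L_y\subseteq L_x$ and $C_x\not\subseteq L_y$.

Let $i$ be the first coordinate in which $x$ and $y$ differ. For $j<i$, we have $e_j(y)=e_j(x)$. For $j\ge i$, we have $e_j(y)=e_i(x)1^hY\alpha_j0^{h'}$ with $Y$ spaced, so $e_j(y)\in e_i(x)K^*$. This proves the inclusion. On input $e_i(x)$, the automaton for $y$ reaches $p_{i-1}$ with a proper prefix of $t_i(y)$ remaining, so it rejects. This proves the claim.

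Now run one stage for each $x$, in decreasing lexicographic order. In stage $x$, as long as the conjecture rejects a string of $C_x$, present such a string. If a stage never ends, the number of errors is unbounded and we are done.

Otherwise, the conjecture at the end of stage $x$ accepts all of $L_x$, and all data so far lie in $L_x$. If we continued with a presentation of $L_x$, a conservative learner would keep this conjecture forever. Hence it accepts exactly $L_x$. By the claim, the next stage contains an error. There are $N^s$ stages. ■

### 3.3. A Bound on the Number of Random Examples

The strings in Theorem 6 must arrive in a particular order. For $k\ge3$, a third alignment lets us remove this dependence.

**THEOREM 8** *If $k\ge3$ and $s=g-3\ge2$, then*

$$I_k(\ell)\ge\frac1s\left\lfloor\sqrt{\ell/(2ks)}\right\rfloor^{s-1}.$$

*Hence, for such fixed $m,k$ and for $\varepsilon<1/4$, a one-sided PAC learner needs $\Omega(\ell^{(g-4)/2}/\varepsilon)$ examples, and $O(\ell^r/\varepsilon)$ suffice.*

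**Proof:** We may assume $N=\lfloor\sqrt{\ell/(2ks)}\rfloor\ge1$. Write $z=0z'$. Since $h'\ge2$, the distinct strings $z$, $z'0$ and $z'1$ begin with $0$ and do not end with $00$. They therefore lie in $\Gamma$. Let $\beta_1,\dots,\beta_s$ be the other elements of $\Gamma$. For $x\in[N]^s$, put

$$T_x=K\cup\{z,\ z'z,\ z'1^{h'}\}\cup\{\beta_iz^{x_i-1}0\mid1\le i\le s\}.$$

For $v\in[N]$, the string $\tau_i(v)=\beta_iz^v1^kz$ is spaced. It satisfies

$$\tau_i(v)=(\beta_iz^{x_i-1}0)(z'z)\,z^{v-x_i-1}(1^k)\,z\in T_x^*\qquad\text{if }v>x_i,\tag{1}$$

$$\tau_i(v)=(\beta_iz^{x_i-1}0)(z'1^{h'})\,1^hz\qquad\text{if }v=x_i.\tag{2}$$

For $y\in[N]^s$, let

$$w(y)=W_1\cdots W_s0^{h'},\qquad W_i=\tau_i(N)\tau_i(N-1)\cdots\tau_i(y_i+1),$$

where $W_i=\lambda$ if $y_i=N$. Then $len(w(y))\le ks(N-1)(N+3)+k\le2ksN^2\le\ell$.

If $x_i\le y_i$ for all $i$, then (1) applies to every factor $\tau_i(v)$, and $w(y)\notin T_x^*$ by (P). Otherwise, take the first $i$ with $x_i>y_i$. The factor $\tau_i(x_i)$ occurs in $w(y)$, and (1) applies to all factors before it. By (2) and Lemma 5, $w(y)\in T_x^*$.

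At least $N^{s-1}/s$ vectors have the same coordinate sum. For any two such vectors $x$ and $y$, we have $w(y)\in T_x^*$ if and only if $x\ne y$. Their strings thus form an independent set. Lemmas 1 and 3 complete the proof. ■

### 3.4. Unrestricted Learners

We now allow every learner and examine the dependence on the alphabet.

**THEOREM 9** *Let $(m,k)\ne(2,2)$. There is an integer $s$ with $r/18\le s\le r$ such that $I_k(ks+h)\ge2^s$, and every learner for $k$-SDAs makes at least $2^s-2$ errors on some presentation of a finite language. This language has a $k$-SDA of size at most $4s(2k+1)$, and all its strings have length $ks+h$.*

**Proof:** Partition $\Sigma$ into $\Sigma_0$ and $\Sigma_1$ with $|\Sigma_0|=\lfloor m/2\rfloor$. Let $A=\Sigma_0\Sigma^{h-1}$. Let $B$ be a largest family of disjoint pairs $b=\{b[0],b[1]\}$ of strings from $\Sigma_1\Sigma^{h'-1}$. Then $|A|\ge m^h/3$ and $|B|\ge m^{h'}/6$. Put $s=|A||B|$.

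The complete bipartite graph on $A$ and $B$, with arcs in both directions, has an Euler circuit $a_1,b_1,a_2,\dots,b_s,a_{s+1}=a_1$. For $y\in\{0,1\}^s$, let

$$w(y)=a_1b_1[y_1]a_2\cdots a_sb_s[y_s]a_{s+1}.$$

For $x\in\{0,1\}^s$, take initial state $p_0$, sole final state $p'_s$, and the following transitions:

1. $(p_{i-1},\,a_ib_i[x_i],\,p_i)$ for $1\le i\le s$;
2. $(p_{i-1},\,a_ib_i[1-x_i]a_{i+1},\,p'_i)$ for $1\le i\le s$;
3. $(p'_{i-1},\,b_i[e]a_{i+1},\,p'_i)$ for $2\le i\le s$ and $e\in\{0,1\}$.

The labels have distinct prefixes of length $k$, because the circuit repeats no arc and $\Sigma_0\cap\Sigma_1=\emptyset$. This $k$-SDA has the stated size and accepts $\{w(y)\mid y\ne x\}$. Hence the strings $w(y)$ are independent.

Deleting the transitions of the second kind with $x_i=1$ leaves the language $\{w(y)\mid x\prec y\}$. The nonempty languages of this form make a strictly increasing chain with $2^s-1$ members. We argue as in Theorem 1 of Yokomori (1995). Present the smallest member until the conjecture is correct. Then present a string that is new in the next member, which causes an error, and continue with a presentation of that member. Repeating this forces $2^s-2$ errors. ■

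Thus, over a growing alphabet, neither defining condition of an SDA can be relaxed by one step.

**COROLLARY 10** *For each of the following classes, no learner has an error bound polynomial in the target size, $\ell$ and $m$: (1) the 2-SDAs; (2) the deterministic automata whose labels have the strict prefix property and occur on at most two transitions each.*

**Proof:** For (1), apply Theorem 9 with $k=2$. For (2), repeat its construction with $s=\lfloor m/2\rfloor$, with every $a_i=\lambda$, and with $2s$ distinct symbols as the $b_i[e]$. ■

Theorems 6 and 7 do need some condition on the learner. This follows from a variant of the delaying arguments discussed by Pitt (1989).

**THEOREM 11** *For every computable, nondecreasing, unbounded $f:\mathbb N\to\mathbb N$, some proper learner for $k$-SDAs makes at most $2^r+f(\ell)+1$ errors.*

**Proof:** Simulate the proper learner of Lemma 2. Let $c$ be its number of errors so far, and let $\ell$ be the greatest length seen so far. Output its conjecture if $c\le2^r+f(\ell)$, and an SDA for $\Sigma^*$ otherwise. We err only in the first case, and each such error increases $c$. This gives the bound.

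If the target is finite, each accepting path is determined by its set of transitions. The target then has at most $2^r$ strings, and $c\le2^r$ throughout. If the target is infinite, then $f(\ell)\to\infty$ while $c$ stays bounded. In both cases we eventually follow the simulated learner. ■

## 4. Learning Strictly Deterministic Automata

We now take $k=1$. Yokomori (1995, Lemmas 8 and 14) proves that LA conjectures the smallest SDA language containing its sample $S$, which is $cl(S)$, and that it makes $O(m\ell)$ errors. Since $cl(S)$ is itself an SDA language, a finite set is independent exactly when it is shattered. Thus $I_1(\ell)$ is the VC dimension of SDAs on strings of length at most $\ell$.

### 4.1. Optimality of the Error Bound of LA

**THEOREM 12** *The optimal number of errors of a strict learner for SDAs is $\Theta(m\ell)$.*

**Proof:** For each symbol $b\ne0$ in turn, list $b0^{\ell-1},b0^{\ell-2},\dots,b$. The language $((\Sigma-\{b\})\cup\{b0^{i+1}\})^*$ contains all strings listed before $b0^i$, but not $b0^i$. Hence $E_1(\ell)\ge(m-1)\ell$, and Lemma 2 applies. LA gives the upper bound. ■

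### 4.2. The Number of Random Examples

Call $H\subseteq\Sigma^*$ a *marked monoid* if $H=T^*$ for a set $T$ with the strict prefix property. This $T$ is unique and is called the *base* of $H$. The next lemma is implicit in Section 3.2 of Yokomori (1995).

**LEMMA 13** *Every intersection of marked monoids is marked.*

**Proof:** A marked monoid contains $y$ whenever it contains $x$ and $xy$. It is also closed under lcp, since two factorizations agree until one ends or they reach labels with different first symbols. Both properties pass to an intersection $H$.

For each symbol $a$ that begins a string of $H$, let $t_a$ be a shortest such string. If $x\in H$ begins with $a$, then $\mathrm{lcp}(x,t_a)=t_a$ by minimality. So $x=t_ay$ with $y\in H$. By induction on length, the $t_a$ generate $H$. ■

The next lemma is the main step. It shows that, while many independent strings remain, a few of them suffice to shorten some label by a large factor.

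**LEMMA 14** *Let $S$ be a set of strings of length at most $\ell$, where $\ell\ge1$. Suppose that for each $w\in S$ there is a marked monoid $H_w$ containing $S-\{w\}$ but not $w$. Then, for every integer $q\ge2$,*

$$|S|\le m(q+2)+\frac{2m\ln\ell}{\ln q},\tag{3}$$

$$|S|\le m+m^2q\lceil\log_2q\rceil+\frac{m(q+1)\ln\ell}{\ln(q!)}.\tag{4}$$

**Proof:** For $X\subseteq S$, let $H(X)=\bigcap_{w\in S-X}H_w$, with $H(S)=\Sigma^*$. This marked monoid contains $X$ and grows with $X$. Let $T(X)$ consist of those labels of its base that occur in the factorization of a string of $X$. For $a\in\Sigma$, let $n_a(X)$ be the length of the label of $T(X)$ beginning with $a$, or $\ell$ if there is none. Put

$$\Phi(X)=\prod_{a\in\Sigma}n_a(X),\qquad\text{so that}\qquad1\le\Phi(X)\le\ell^m.$$

If $X\subseteq X'$, each label of $T(X)$ factors over $T(X')$. Hence $|T(X)|\le|T(X')|$ and $n_a(X')\le n_a(X)$ for all $a$. Moreover, if $t\in T(X)$ and a nonempty $y\in H(X')$ have the same first symbol, then the first factor of $t$ is a prefix of $y$. In that case,

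$$\Phi(X')\le\Phi(X)\,len(y)/len(t).\tag{5}$$

Call $X$ *stable* if $|T(X\cup\{w\})|=|T(X)|$ for every $w\in S-X$. Let $X$ be stable and let $w\in S-X$. The labels of $T(X)$ and of $T(X\cup\{w\})$ have the same first symbols. The two sets differ, since $w$ factors over the second but not over the first.

Let $t_w$ be a shortest label in $T(X)-T(X\cup\{w\})$. Write $t_w=u_wv_w$, where $v_w$ is its last factor over $T(X\cup\{w\})$. Then $u_w\in H(X\cup\{w\})$. On the other hand, $u_w\notin H(X)$, since it is a nonempty proper prefix of a base label. Therefore, for $w,w'\in S-X$,

$$u_w\in H_{w'}\quad\text{if and only if}\quad w\ne w'.\tag{6}$$

In particular, the strings $u_w$ are distinct.

Let $t'_w$ be the label of $T(X)$ with the same first symbol as $v_w$. Then $v_w$ is a prefix of $t'_w$. Call $w$ *exceptional* if $v_w=t'_w$. If $w$ is not exceptional, then $t'_w\notin T(X\cup\{w\})$, and the choice of $t_w$ gives

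$$len(t'_w)\ge len(t_w).\tag{7}$$

**[Claim 1]** For stable $X$, fewer than $m$ strings are exceptional.

Form a multigraph on $T(X)$ with an edge between $t_w$ and $v_w$ for each exceptional $w$. It has no loops, and it suffices to show that it has no cycle. On a cycle, choose an edge $w$ for which $n=len(v_w)$ is least. All vertices belong to $H_w$. Call a vertex of the cycle *good* if its factorization over the base of $H_w$ has a boundary exactly $n$ symbols from its end, counting its beginning as a boundary.

For any other edge $w'$ of the cycle, (6) gives $u_{w'}\in H_w$. So the factorization of $t_{w'}$ ends with that of $v_{w'}$, whose length is at least $n$. Thus either both ends of this edge are good or neither is. The vertex $v_w$ is good, so going around the cycle shows that $t_w$ is good. This means that $u_w\in H_w$, contrary to (6).

**[Claim 2]** If $X$ is stable and $|S-X|\ge m(q+1)$, then adding two suitable strings to $X$ divides $\Phi$ by at least $q$.

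By Claim 1, more than $mq$ strings of $S-X$ are not exceptional. So $q+1$ of them have the same label $t_w=t$. Their strings $u_w$ are distinct prefixes of $t$. Hence two of them satisfy $u_{w'}=u_wy$ with $0<len(y)\le len(t)/q$. By (P), $y\in H(X\cup\{w,w'\})$. Also, $y$ has the same first symbol as $t'_w$. Now apply (5) and (7).

**[Claim 3]** If $X$ is stable and $|S-X|>m^2q\lceil\log_2q\rceil$, then either adding one suitable string divides $\Phi$ by at least $q$, or adding $q+1$ suitable strings divides it by at least $q!$.

If $len(v_w)/len(t'_w)\le1/q$ for some $w$, then (5) gives the first alternative. Otherwise, each of these ratios lies in one of the $\lceil\log_2q\rceil$ intervals $(2^{-j-1},2^{-j}]$ with $0\le j<\lceil\log_2q\rceil$. So there are $w_0,\dots,w_q$ with the same label $t_w=t$, the same label $t'_w=t'$, and the same interval. Write $u_i,v_i$ for $u_{w_i},v_{w_i}$, numbered so that

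$$len(v_0)>len(v_1)>\dots>len(v_q)>len(v_0)/2.$$

Each $v_i$ is a prefix of $t'$ and a suffix of $t$, so it is both a prefix and a suffix of $v_0$. Thus, for $i\ge1$, the number $\pi_i=len(v_0)-len(v_i)$ is a period of $v_0$ smaller than $len(v_0)/2$. By the theorem of Fine and Wilf (1965), a string of length at least $p+p'$ with periods $p$ and $p'$ also has period $\gcd(p,p')$. Repeated application shows that $\pi=\gcd(\pi_1,\dots,\pi_q)$ is a period of $v_0$.

Let $y$ be the prefix of $v_0$ of length $\pi$, and put $e_i=\pi_i/\pi$. Then

$$u_i=u_0y^{e_i}\quad(1\le i\le q),\qquad\gcd(e_1,\dots,e_q)=1.$$

For $i\ge1$, let $d_i=\gcd\{e_j\mid1\le j\le q,\ j\ne i\}$. By (6) and (P), the monoid $H_{w_i}$ contains $u_0$ and every $y^{e_j}$ with $j\ne i$. By (P) and Euclid's algorithm, it contains $y^{d_i}$. Since it does not contain $u_i$, we have $d_i\ge2$.

The $d_i$ are pairwise coprime, because a common divisor of two of them divides every $e_j$. Hence $d_2\cdots d_q$ divides $e_1$, which gives $e_1\ge q!$ and $len(y)\le len(t')/q!$. Finally, $H(X\cup\{w_0,\dots,w_q\})$ contains every $y^{e_i}$, and therefore contains $y$. Applying (5) to $t'$ proves Claim 3.

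To prove (3), start from $X=\emptyset$. Whenever $X$ is not stable, add one string that increases $|T(X)|$. This happens at most $m$ times. Otherwise, apply Claim 2 if possible. This happens at most $m\ln\ell/\ln q$ times. When neither step applies, fewer than $m(q+1)$ strings remain.

To prove (4), use Claim 3 in place of Claim 2. In either alternative, $\ln\Phi$ falls by at least $\ln(q!)/(q+1)$ per added string. ■

It remains to account for the states of an SDA.

**THEOREM 15** *As $\ell\to\infty$, uniformly in $m$,*

$$(1-o(1))\frac{m\ln\ell}{\ln\ln\ell}\le I_1(\ell)\le(2+o(1))\frac{m\ln\ell}{\ln\ln\ell}.$$

*For each fixed $m$, $I_1(\ell)=(1+o(1))\,m\ln\ell/\ln\ln\ell$.*

**Proof:** Let $j$ be the greatest integer such that the product $P$ of the first $j$ primes is at most $\ell$. The prime number theorem gives $j=(1+o(1))\ln\ell/\ln\ln\ell$. Consider the $mj$ strings $a^{P/p}$, where $a\in\Sigma$ and $p$ is a prime dividing $P$. The language $((\Sigma-\{a\})\cup\{a^p\})^*$ contains all of them except $a^{P/p}$. This proves the lower bound.

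Now let $S$ be independent. Write $\langle X\rangle$ for the smallest marked monoid containing $X$, which exists by Lemma 13. Choose a minimal $S_1\subseteq S$ with $\langle S_1\rangle=\langle S\rangle$, and let $T$ be the base of this monoid. Lemma 14 applies to $S_1$, with $H_w=\langle S_1-\{w\}\rangle$. Each $t\in T$ occurs in the factorization of a string of $S_1$, since otherwise it could be deleted.

Define a graph with a vertex $\iota$ and two vertices $t^-,t^+$ for each $t\in T$. A string of $S$ with factorization $t_1\cdots t_n$ contributes the edges $\{\iota,t_1^-\}$ and $\{t_i^+,t_{i+1}^-\}$ for $1\le i<n$, and it *ends at* $t_n^+$. The empty string contributes no edge and ends at $\iota$. At most $2m$ strings suffice to contribute a spanning forest. At most $m+1$ more suffice to represent every vertex at which a string of $S$ ends. Let $S_2$ consist of these strings.

Let $M$ be an SDA accepting $S_1\cup S_2$. Its labels generate a marked monoid containing $T$. Each $t\in T$ therefore spells a path in $M$, as part of the path of a string of $S_1$. This path is unique, because each label occurs only once. Map $t^-$ and $t^+$ to its first and last states, and map $\iota$ to the initial state.

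A string of $S$ is accepted by $M$ exactly when each of its edges joins vertices with the same image and its end vertex maps to a final state. By the choice of $S_2$, this holds for every string of $S$. Independence now forces $S=S_1\cup S_2$, so $|S|\le|S_1|+3m+1$.

Take $q=\lceil\ln\ell/(\ln\ln\ell)^3\rceil$. Then $q\ln q=o(\ln\ell/\ln\ln\ell)$, while both $\ln q$ and $\ln(q!)/(q+1)$ are $(1+o(1))\ln\ln\ell$. Inequality (3) gives the uniform upper bound, and (4) gives the bound for fixed $m$. ■

Combining this with Lemma 3 gives the optimal form of the PAC result in Corollary 17 of Yokomori (1995).

**COROLLARY 16** *For $0<\varepsilon<1/4$ and all sufficiently large $\ell$, the optimal sample size of a one-sided PAC learner for SDAs is $\Theta(m\ln\ell/(\varepsilon\ln\ln\ell))$, with absolute constants. It is attained by LA.*

## 5. Conclusions

LA is optimal up to constant factors in two respects: its number of errors under the subset requirement, and its sample size with one-sided error. Its linear dependence on $\ell$ relies on recognizing a label from a single symbol. When two or more symbols are needed, no strict learner improves the exponent of exhaustive search by more than a fraction that vanishes as $m^k$ grows.

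Related classes with more general labels or transition graphs have been studied by Emerald, Subramanian and Thomas (1996), Uemura and Sato (1999), and Wakatsuki, Tomita and Yamada (2006). These works give learning algorithms, and we know of no earlier lower bounds for $k$-SDAs. The $k$-prefix property is adapted from the $k$-marked morphisms of Halava, Hirvensalo and de Wolf (2001). They found a similar boundary in another problem: the Post correspondence problem is decidable for marked morphisms and undecidable for 2-marked ones.

The closest predecessor of Theorem 15 is the analysis of the VC dimension of integer lattices by Helmbold, Sloan and Warmuth (1992), from which we took the construction with primes. What is new is the upper bound. It shows that, for fixed $m$, arbitrary strings and transition graphs add nothing to the leading term given by powers of single symbols.

Several gaps remain. The exponent in Theorem 6 is located only between $g-1$ and $m^k$, and the theorem says nothing when $m=k=2$. The exponents in Theorems 7 and 8 are asymptotically half of the upper bound. For $k=2$ and a fixed alphabet, we do not know whether the one-sided sample size is polylogarithmic in $\ell$ or grows like a power of $\ell$.
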